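# A short proof of Hobert and Khare's bounds on the distance to stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** — Hobert and Khare (2015) bounded the Wasserstein distance to stationarity for Markov chains on $\mathbb{R}$ that admit a contracting monotone coupling. They deduced a total variation bound for a Gibbs sampler of Jovanovski and Madras, valid when a certain constant $\lambda_G$ is less than one and some side conditions hold. We give short, self-contained proofs of both results. The first follows from an induction on distribution functions, with no duality theorem and no coupling beyond one step. The second then follows from one partial fraction expansion and one density ratio, and needs no assumption other than $\lambda_G<1$.

## 1. Introduction

The Markov chain that motivates this note comes from a hierarchical gamma model studied in [4]. Let $a_1,a_2,a_3,a_4,z_0,z_4$ be positive, and write $\alpha=a_1+a_2$, $\beta=a_3+a_4$ and $\mathbb{R}_+=(0,\infty)$. The posterior density in that model is

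$$\pi(w,x,y)\propto w^{\alpha-1}x^{a_2+a_3-1}y^{\beta-1}e^{-z_0w-wx-xy-yz_4},\qquad (w,x,y)\in\mathbb{R}_+^3 .$$

From the current value $x$, the block Gibbs sampler draws independent variables $W\sim\text{Gamma}(\alpha,z_0+x)$ and $Y\sim\text{Gamma}(\beta,z_4+x)$, where the second parameter is the rate. It then draws the next value of $x$ from $\text{Gamma}(a_2+a_3,W+Y)$. Let $P_G$ be the Markov transition function (Mtf) of the $x$-sequence. It leaves invariant the $x$-marginal $\Pi_G$ of $\pi$, whose density is

$$\pi_G(x)\propto x^{a_2+a_3-1}(z_0+x)^{-\alpha}(z_4+x)^{-\beta}. \tag{1.1}$$

Jovanovski and Madras [4] bounded the total variation distance to stationarity for this chain by one-shot coupling. Hobert and Khare [3] (hereafter H&K) obtained a bound that can be far smaller. Their main theorem [3, Theorem 2.1] is a general Wasserstein bound for monotone chains on the line, and it extends a result of Diaconis, Khare and Saloff-Coste [1]. Its application to $P_G$ [3, Proposition 3.5] gives a total variation bound that decays like $\lambda_G^n$, where $\lambda_G$ is the expectation in (3.1) below. That bound assumes $\lambda_G<1$, together with $z_0\leqslant z_4$, $\alpha\geqslant1$, $\beta\geqslant1$ and $a_1+a_4>1$.

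Here we prove both results, with the same constants, by more elementary means. Our proof of the general theorem works directly with distribution functions. It does not use Kantorovich–Rubinstein duality, coupled trajectories, monotonicity or ergodicity. Our analysis of $P_G$ avoids the comparison of gamma densities at their crossing point and the gamma function inequality used in [3], and it assumes only that $\lambda_G<1$.

The argument also yields a closed-form bound on $\lambda_G$. Consider the example in [3], where $z_0=1$, $z_4=2$, $a_i=i$ and the chain starts at $1$. There we obtain

$$\|P_G^n(1,\cdot)-\Pi_G(\cdot)\|_{\text{TV}}\leqslant\frac{91}{4}\Big(\frac58\Big)^{n-1}, \tag{1.2}$$

which is below $10^{-5}$ at $n=33$. H&K proved that 82 steps suffice, and their Monte Carlo estimate of $\lambda_G$ suggested 32. Like H&K, we obtain nothing when $\lambda_G\geqslant1$, and we do not treat the multivariate samplers of [4].

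Section 2 contains the general Wasserstein bound, and Section 3 applies it to the Gibbs sampler. Section 4 compares the proofs with earlier ones and records what is borrowed.

## 2. The Wasserstein bound

Let $P$ be a Mtf on a set $\mathsf{X}\subset\mathbb{R}$, equipped with its Borel sets, and let $\Pi$ be an invariant probability measure. We regard measures on $\mathsf{X}$ as measures on $\mathbb{R}$, and we let $P^0(x,\cdot)$ be the point mass at $x$. The Wasserstein distance $d_W(\mu,\nu)$ is the infimum of $E|S-T|$ over all pairs with $S\sim\mu$ and $T\sim\nu$.

The only fact about $d_W$ that we need is the easy half of a classical formula [9]. If $\mu$ and $\nu$ have distribution functions $F_\mu$ and $F_\nu$, then

$$d_W(\mu,\nu)\leqslant\int_{\mathbb{R}}|F_\mu(t)-F_\nu(t)|\,dt . \tag{2.1}$$

To see this, take the quantile transforms $S=F_\mu^{-1}(\xi)$ and $T=F_\nu^{-1}(\xi)$ of a single uniform variable $\xi$. Then $|S-T|$ is the length of the set of $t$ for which $\xi$ lies between $F_\mu(t)$ and $F_\nu(t)$. So $E|S-T|$ equals the right side of (2.1).

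**Theorem 2.1.** — *Let $c>0$ and $\lambda\in[0,1)$, and let $g:\mathsf{X}\to\mathbb{R}$ be measurable with $|g(v)-g(u)|\geqslant c|v-u|$ for all $u,v\in\mathsf{X}$. Suppose that, for each $u<v$ in $\mathsf{X}$, there are jointly distributed $U\sim P(u,\cdot)$ and $V\sim P(v,\cdot)$ with*

$$E|g(V)-g(U)|\leqslant\lambda\,|g(v)-g(u)| . \tag{2.2}$$

*Then, with $Z\sim\Pi$, for all $x\in\mathsf{X}$ and $n\geqslant0$,*

$$d_W\big(P^n(x,\cdot),\Pi(\cdot)\big)\leqslant\frac{\lambda^n}{c}\,E|g(Z)-g(x)| .$$

*Remark* 2.2. — This contains [3, Theorem 2.1], which has the same conclusion. There the chain is ergodic, $g$ is increasing, and $c>0$ is the infimum of the difference quotients of $g$. It is further assumed that, from any $u<v$, one can start coupled copies $U_n\leqslant V_n$ of the chain such that $g(V_n)-g(U_n)$ contracts by the factor $\lambda$ in conditional mean at every step. The first step alone, $(U,V)=(U_1,V_1)$, gives (2.2).

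*Proof of Theorem 2.1.* — Put $F_n(y,t)=P^n(y,(-\infty,t])$. This is measurable in $y$ and right-continuous in $t$, hence jointly measurable. We show by induction that, for all $u,v\in\mathsf{X}$,

$$\Delta_n(u,v):=\int_{\mathbb{R}}|F_n(u,t)-F_n(v,t)|\,dt\leqslant\frac{\lambda^n}{c}\,|g(v)-g(u)| .$$

This holds for $n=0$ because $\Delta_0(u,v)=|v-u|$. For the inductive step we may take $u<v$. The Markov property gives $F_{n+1}(u,t)-F_{n+1}(v,t)=E[F_n(U,t)-F_n(V,t)]$. Taking absolute values and integrating in $t$, we get

$$\Delta_{n+1}(u,v)\leqslant E\Delta_n(U,V)\leqslant\frac{\lambda^n}{c}E|g(V)-g(U)|\leqslant\frac{\lambda^{n+1}}{c}|g(v)-g(u)| .$$

Similarly, invariance gives $F_n(x,t)-F_\Pi(t)=E[F_n(x,t)-F_n(Z,t)]$. So, by (2.1),

$$d_W\big(P^n(x,\cdot),\Pi(\cdot)\big)\leqslant E\Delta_n(x,Z)\leqslant\frac{\lambda^n}{c}E|g(Z)-g(x)| . \qquad\square$$

## 3. Analysis of the Gibbs sampler

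Let $G_1,G_2,G_3$ be independent gamma variables with rate one and shapes $\alpha$, $\beta$ and $a_2+a_3$. As in [3] and [4], we represent one step of the chain by the random function

$$f(x)=G_3\Big(\frac{G_1}{z_0+x}+\frac{G_2}{z_4+x}\Big)^{-1},\qquad x\geqslant0,$$

so that $f(x)\sim P_G(x,\cdot)$ for $x>0$. Put $k=z_4/z_0$. Differentiating at zero shows that H&K's constant is

$$\lambda_G:=(a_2+a_3)\,E\bigg[\frac{k^2G_1+G_2}{(kG_1+G_2)^2}\bigg]=Ef'(0). \tag{3.1}$$

Now set

$$R=\frac{G_3}{G_1+G_2},\qquad M=\frac{z_4G_1+z_0G_2}{G_1+G_2},\qquad D=(M-z_0)(z_4-M).$$

Since $M$ lies between $z_0$ and $z_4$, we have $D\geqslant0$. Expanding in partial fractions gives

$$f(x)=R\,\frac{(x+z_0)(x+z_4)}{x+M}=R\Big[x+z_0+z_4-M-\frac{D}{x+M}\Big].$$

Thus $f'(x)=R\,[1+D/(x+M)^2]$. With $z_*=\max\{z_0,z_4\}$, we read off

$$R\leqslant f'(x)\leqslant f'(0)\qquad\text{and}\qquad f(x)\leqslant R\,(x+z_*) . \tag{3.2}$$

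Finally, $\gamma:=ER$ equals $(a_2+a_3)/(\alpha+\beta-1)$ if $\alpha+\beta>1$, and is infinite otherwise.

**Proposition 3.1.** — *If $\lambda_G<1$, then $a_1+a_4>1$. Moreover, with $Z\sim\Pi_G$, for all $x\in\mathbb{R}_+$ and $n\geqslant0$,*

$$d_W\big(P_G^n(x,\cdot),\Pi_G(\cdot)\big)\leqslant\lambda_G^n\,E|Z-x|\leqslant\lambda_G^n\Big[\frac{z_*(a_2+a_3)}{a_1+a_4-1}+x\Big].$$

*Proof.* — By (3.1) and (3.2), $E|f(v)-f(u)|\leqslant\lambda_G|v-u|$. So Theorem 2.1, with $g(x)=x$ and $c=1$, gives the first inequality.

Also $\gamma\leqslant\lambda_G<1$, which forces $a_1+a_4>1$. By (1.1), $\pi_G(x)=O(x^{-1-a_1-a_4})$ at infinity, so $EZ<\infty$. Taking $Z$ independent of $f$, we have $EZ=Ef(Z)\leqslant\gamma(EZ+z_*)$. Hence

$$EZ\leqslant\frac{\gamma z_*}{1-\gamma}=\frac{z_*(a_2+a_3)}{a_1+a_4-1},$$

and the second inequality follows from $|Z-x|\leqslant Z+x$. $\square$

We next pass to the total variation distance, $\|\mu-\nu\|_{\text{TV}}=\sup_B|\mu(B)-\nu(B)|$.

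**Proposition 3.2.** — *Let $A=\alpha/z_0+\beta/z_4$. For all positive parameter values, all $x\in\mathbb{R}_+$ and all $n\geqslant1$,*

$$\|P_G^n(x,\cdot)-\Pi_G(\cdot)\|_{\text{TV}}\leqslant A\,d_W\big(P_G^{n-1}(x,\cdot),\Pi_G(\cdot)\big).$$

*Proof.* — Let $q_x$ be the joint density of $(W,Y)$ when the current state is $x$. For $u<v$, the inequality $1+s\leqslant e^s$ gives

$$\frac{q_u(w,y)}{q_v(w,y)}=\Big(\frac{z_0+u}{z_0+v}\Big)^{\alpha}\Big(\frac{z_4+u}{z_4+v}\Big)^{\beta}e^{(v-u)(w+y)}\geqslant e^{-A(v-u)}\geqslant1-A(v-u).$$

The next state depends on the current one only through $(W,Y)$. Therefore $P_G(u,B)\geqslant[1-A(v-u)]\,P_G(v,B)$ for every Borel set $B$. Applying this to $B$ and to its complement gives $|P_G(u,B)-P_G(v,B)|\leqslant A|u-v|$. Hence, for any pair with $S\sim P_G^{n-1}(x,\cdot)$ and $T\sim\Pi_G$,

$$|P_G^n(x,B)-\Pi_G(B)|=\big|E[P_G(S,B)-P_G(T,B)]\big|\leqslant A\,E|S-T| .$$

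Take the supremum over $B$ and the infimum over pairs. $\square$

The two propositions combine to give the total variation bound.

**Proposition 3.3.** — *If $\lambda_G<1$, then for all $x\in\mathbb{R}_+$ and $n\geqslant1$,*

$$\|P_G^n(x,\cdot)-\Pi_G(\cdot)\|_{\text{TV}}\leqslant\lambda_G^{n-1}\Big[\frac{z_*(a_2+a_3)}{a_1+a_4-1}+x\Big]\Big[\frac{a_1+a_2}{z_0}+\frac{a_3+a_4}{z_4}\Big].$$

When $z_0\leqslant z_4$, this is exactly the bound of [3, Proposition 3.5].

*Remark* 3.4. — The ratio $f'(0)/R=(z_0+z_4)/M-z_0z_4/M^2$ is a concave quadratic in $1/M$. Its maximum is $(z_0+z_4)^2/(4z_0z_4)$, which is an instance of the classical Kantorovich inequality. So, whenever $\alpha+\beta>1$,

$$\gamma\leqslant\lambda_G\leqslant\frac{(1+k)^2}{4k}\,\gamma .$$

In the example of the Introduction, $k=2$ and $\gamma=5/9$, so $\lambda_G\leqslant5/8$. The two brackets in Proposition 3.3 equal $7/2$ and $13/2$, which proves (1.2).

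## 4. A comparison with earlier proofs

The inequality in Theorem 2.1 belongs to a well-known family of contraction estimates going back to Dobrushin [2], and we claim no novelty for it. We know of three earlier routes to it.

- H&K iterate their hypothesis along coupled trajectories started from two fixed points. They then use Kantorovich–Rubinstein duality to replace one of the points by a draw from $\Pi$.
- Ollivier [6, Propositions 20 and 28] shows that one-step contraction passes to arbitrary initial laws and to Lipschitz functions, on Polish spaces and under a first moment condition. To reach $d_W$ in this way, one needs either duality or a measurable choice of couplings.
- Qin [7, Theorem 1.3.2] couples the chain with a stationary copy. This presupposes a measurable coupling kernel, which H&K's hypotheses do not directly provide.

Our induction is the propagation of Lipschitz bounds found in [6]. The difference is that we apply it to the single family of indicators of half-lines and integrate over that family. The elementary inequality (2.1) then does the work of duality, and no measurable selection or moment condition is needed. Relative to [6] and [7], the saving is in prerequisites rather than in length, and it is specific to the real line.

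The saving in length is in Section 3. The random function $f$, the constants $\lambda_G$ and $A$, and the use of a drift inequality to bound $EZ$ all appear in [3]. There, contraction is established by a two-point difference calculation and a monotonicity argument in two auxiliary variables, and the drift by a separate integral estimate. Here both are read from the partial fraction expansion of $f$.

For the conversion to total variation, H&K split the $L^1$ distance between two product densities and locate the crossing point of two gamma densities. They then bound the height of a gamma density, which needs a gamma function inequality and causes the restrictions $\alpha,\beta\geqslant1$. The one-sided density ratio in Proposition 3.2 replaces all of this. Jovanovski and Madras use a ratio bound of the same kind for a different step of their sampler [4, Lemma 8]. The last display in our proof of Proposition 3.2 is a direct form of the conversion principle of Madras and Sezer [5, Theorem 12]. See [8] for a general account of combining contraction with a final coupling step.

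## Bibliography

[1] Diaconis (P.), Khare (K.) and Saloff-Coste (L.). — Gibbs sampling, conjugate priors and coupling. Sankhyā, 72-A, p. 136-169 (2010).

[2] Dobrushin (R. L.). — Prescribing a system of random variables by conditional distributions. Theory of Probability and its Applications, 15, p. 458-486 (1970).

[3] Hobert (J. P.) and Khare (K.). — Computable upper bounds on the distance to stationarity for Jovanovski and Madras's Gibbs sampler. Annales de la Faculté des Sciences de Toulouse, Mathématiques (6), 24, p. 935-947 (2015).

[4] Jovanovski (O.) and Madras (N.). — Convergence rates for a hierarchical Gibbs sampler. Bernoulli, 23, p. 603-625 (2017). Numbering follows arXiv:1402.4733.

[5] Madras (N.) and Sezer (D.). — Quantitative bounds for Markov chain convergence: Wasserstein and total variation distances. Bernoulli, 16, p. 882-908 (2010).

[6] Ollivier (Y.). — Ricci curvature of Markov chains on metric spaces. Journal of Functional Analysis, 256, p. 810-864 (2009). Numbering follows arXiv:math/0701886.

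[7] Qin (Q.). — Convergence bounds for Monte Carlo Markov chains. arXiv:2409.14656 (2024).

[8] Sixta (S.) and Rosenthal (J. S.). — Convergence rate bounds for iterative random functions using one-shot coupling. arXiv:2112.03982 (2021).

[9] Vallender (S. S.). — Calculation of the Wasserstein distance between probability distributions on the line. Theory of Probability and its Applications, 18, p. 784-786 (1974).
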